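# Necessary and Sufficient Convergence Conditions for Max-Normalized Predictive Modular Fuzzy Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive modular fuzzy system (PREMOFS) classifies a time series by letting predictors compete for membership grade. Petridis and Kehagias gave sufficient conditions for the convergence of two such systems, sum/product and max/min, on a finite source set. We give a condition which is *necessary and sufficient*. It applies when **OR** is the maximum and **AND** is any *subhomogeneous* operation, such as the product or the minimum. The source set may be infinite, a threshold may be used, and no probabilistic assumption is made. A source wins from every starting time and all positive initial grades, with a uniform margin, exactly when a number $\Gamma$, obtained from one scalar recursion per rival, is less than one. In that case $\Gamma$ is the exact worst-case limiting grade of the rivals. For finite source sets without threshold we also extend the sum/product theorem to all subhomogeneous t-norms. In the same setting, among continuous t-norms without zero divisors, and with maximum or sum as **OR**, we determine exactly those for which each of the two original hypotheses guarantees correct classification.

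## 1 Introduction

We consider the following *convergence problem*. A time series is observed, and each candidate source is represented by a predictor. At every step the membership grade of a source is combined, through a fuzzy **AND**, with the current accuracy of its predictor, and the results are divided by their fuzzy **OR**. We want to know for which time series this competition settles on one source.

The recursion was introduced by Petridis and Kehagias [14], who proved two theorems for finite source sets. The sum/product algorithm converges if one predictor has the smallest long-run average error. The max/min algorithm converges if fixed constants separate the windowed error of one predictor from all the others *at every time step*. Neither condition is necessary. The theorems do not cover other modes of inference, infinite source sets, or the threshold which is used in the experiments of [14].

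Our main result, Theorem 1, replaces these conditions by an exact one when **OR** is the maximum and **AND** is subhomogeneous. It reduces the coupled nonlinear competition to independent scalar recursions. For finite source sets without threshold, Theorems 2 and 3 then strengthen the sum/product and max/min theorems respectively, and Theorem 4 shows how far the choice of **AND** can be extended. In particular, among continuous t-norms without zero divisors, the subhomogeneous ones are the only ones for which Theorem 1 is true.

The closest earlier work, besides [14], is the convergence analysis of the related neural classifiers [6, 13, 15]. The sum/product rule is also a form of Bayes' rule, and as such it has an extensive theory for misspecified models, dependent data and infinite parameter sets [2, 16, 10]. That theory rests on writing the current grade as an initial grade times an accumulated likelihood, a representation which is lost when **AND** is not the product. The max/product rule has recently been derived from coherence axioms [5]; Theorem 4(d) singles out the product by a convergence requirement instead. We know of no earlier necessary and sufficient condition for the max/min algorithm or for the general recursion.

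Several of our tools come from other fields. Order-preserving subhomogeneous maps are standard in nonlinear Perron–Frobenius theory [8, 9], where they are used to compare trajectories. For the product, our scalar recursion is the cumulative sum statistic of Page [12]. For the minimum it is a max-plus recursion [1] of the kind studied in [4]. Judging a competitor by its growth rate when rare, as in Theorem 2(b), is the invasion argument of population dynamics [3].

Section 2 fixes notation and Section 3 describes the modes of inference. The convergence theorems are stated in Section 4, and their consequences for design are discussed in Section 5. Section 6 contains examples and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Classification by Prediction

Let $\Theta$ be a set of at least two sources, and identify each source with its index $k$. If $\Theta$ is finite, $K$ denotes its size. Source $k$ supplies a prediction $\hat X_t^k$ of the observation $X_t$. Given a scale $\sigma>0$ and an error order $N\ge0$, define the *error* and the *instantaneous membership*

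$$d_t^k=\frac{1}{(N+1)\sigma^2}\sum_{s=t-N}^{t}|X_s-\hat X_s^k|^2,\qquad a_t^k=e^{-d_t^k}\in(0,1]. \tag{1}$$

Only these numbers enter the decision. For $N=0$ every nonnegative array $(d_t^k)$ can occur: take distinct real numbers $X_t$ and let predictor $k$ map $X_{t-1}$ to $X_t+\sigma\sqrt{d_t^k}$.

Throughout, $m$ is a fixed source and the sources $k\ne m$ are its *rivals*. The hypotheses of [14], with their original labels, are the following.

**A2** For $N=0$, the finite limits $D^k=\lim_t\frac1t\sum_{s\le t}d_s^k$ exist, and $D^m<D^k$ for every rival.

**B2** There are constants such that $0<A<d_t^m<B<C<d_t^k$ for every $t$ and every rival.

Write $\mu_t^k$ for the membership grade of source $k$ at time $t$. It is proved in [14] that **A2** gives $\mu_t^m\to1$ and $\mu_t^k\to0$ for the sum/product algorithm, and that **B2** gives $\mu_t^m\to1$ and $\limsup_t\mu_t^k<1$ for the max/min algorithm.

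## 3 Modes of Fuzzy Inference

By an **AND** we mean a function $T:(0,1]^2\to(0,1]$ which is nondecreasing in its first argument and satisfies $T(1,a)=a$. It is a *t-norm* if it is also commutative and associative [7]. Thus all our t-norms are without zero divisors, which ensures that the normalization below is defined. Put

$$r(x,a)=T(x,a)/x .$$

We call $T$ *subhomogeneous* if $r(x,a)$ is nonincreasing in $x$. In words, the same prediction error never removes a larger proportion of a small grade than of a large one. For copulas this property is called "left tail decreasing" [11]. It has two immediate consequences:

$$T(x,a)\ge xa, \tag{2}$$

$$x\le Ry,\quad R\ge1\quad\Longrightarrow\quad T(x,a)\le R\,T(y,a). \tag{3}$$

For (2), compare $r(x,a)$ with $r(1,a)=a$. For (3), use monotonicity if $x\le y$, and $r(x,a)\le r(y,a)$ otherwise.

The product and the minimum are subhomogeneous. So are the Hamacher t-norms

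$$T(x,a)=\frac{xa}{p+(1-p)(x+a-xa)},\qquad 0\le p\le1, \tag{4}$$

the Aczél–Alsina t-norms $\exp\{-(|\log x|^p+|\log a|^p)^{1/p}\}$ with $p\ge1$, and the discounted products $x^pa$ with $0\le p\le1$.

Write $\wedge$ and $\vee$ for minimum and maximum, and fix a *threshold* $h\in[0,1)$.

**General PREMOFS Algorithm**

Choose a starting time and initial grades in $(0,1]$. At every later time $t$, for all $k\in\Theta$, compute

$$u_t^k=T(\mu_{t-1}^k,a_t^k),\qquad c_t=\mathop{\mathbf{OR}}_{l\in\Theta}u_t^l,\qquad \mu_t^k=h\vee\frac{u_t^k}{c_t}. \tag{5}$$

A sequence of grades obtained in this way is called a *run*. The *max/T* algorithm has $c_t=\sup_lu_t^l$. The *sum/T* algorithm, for finite $\Theta$, has $c_t=\sum_lu_t^l$. The theorems of [14] concern $h=0$.

## 4 Convergence of Membership Grades

### 4.1 A Necessary and Sufficient Condition

The sources in (5) interact through $c_t$. If $m$ holds grade one at two successive times in the max/T algorithm, then $c_t=a_t^m$, and each rival is updated by its own map

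$$\phi_t^k(x)=h\vee\frac{T(x,a_t^k)}{a_t^m}. \tag{6}$$

This description fails whenever another source leads. Nevertheless, the maps (6) determine whether $m$ eventually wins. For $t\ge n\ge0$ define *comparison grades* by

$$\nu_{n,n}^k=1,\qquad \nu_{n,t}^k=1\wedge\phi_t^k(\nu_{n,t-1}^k)\quad(t>n), \tag{7}$$

and put

$$\nu_{n,t}=\sup_{k\ne m}\nu_{n,t}^k,\qquad \Gamma=\sup_{n\ge0}\ \limsup_{t\to\infty}\ \nu_{n,t}. \tag{8}$$

Recursion (7) involves the errors of $k$ and $m$ only, and no initial grades.

**Theorem 1** *Consider the max/T algorithm with $T$ subhomogeneous, on an arbitrary source set, with any threshold $h\in[0,1)$. For each $\rho\in[0,1)$ the following conditions are equivalent:*

**C1** *every run satisfies $\mu_t^m=1$ for all large $t$, and $\limsup_t\sup_{k\ne m}\mu_t^k\le\rho$;*

**C2** $\Gamma\le\rho$.

We say that the algorithm *selects* $m$ if **C1** holds for some $\rho<1$. Thus it selects $m$ if and only if $\Gamma<1$, and then $\Gamma$ is the best possible bound on the limiting grades of the rivals. The errors need not be bounded, and their averages need not exist.

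When $h=0$ we have $\nu_{n,t}^k\le a_t^k/a_t^m$ for $t>n$, so **B2** gives $\Gamma\le e^{B-C}<1$. The max/min theorem of [14] is therefore the special case which uses only the last step of (7).

### 4.2 Convergence of the sum/product Algorithm and its Relatives

We next allow other forms of **OR**, and ask when the rival grades tend to zero. For a subhomogeneous t-norm define

$$\psi(a)=\lim_{x\downarrow0}r(x,a)=\sup_xr(x,a)\in[a,1].$$

**Theorem 2** *Let $\Theta$ be finite, $h=0$ and $T$ subhomogeneous. Let **OR** be any operation with $\max_lu_t^l\le c_t\le\sum_lu_t^l$.*

*(a) Every run satisfies $\liminf_t\mu_t^m\ge1-(K-1)\Gamma$. If $\Gamma=0$, every run satisfies*

$$\mu_t^m\to1,\qquad \mu_t^k\to0\quad(k\ne m). \tag{9}$$

*(b) Suppose also that $T$ is a t-norm and that the finite limits*

$$D=\lim_t\frac1t\sum_{s\le t}d_s^m,\qquad H^k=\lim_t\frac1t\sum_{s\le t}\log\frac1{\psi(a_s^k)}\quad(k\ne m)$$

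*exist. If $H^k>D$ for every rival, then every run satisfies (9). If the errors are bounded, any run satisfying (9) has*

$$\lim_t\frac1t\log\mu_t^k=D-H^k\qquad(k\neq m).$$

*In particular, for bounded errors no run satisfies (9) when some $H^k<D$.*

For the product $\psi(a)=a$, so with $N=0$ the condition $H^k>D$ is **A2**, and we recover the sum/product theorem of [14]. With another t-norm, the errors of a rival are reduced through $\psi$ before they are averaged. The best source has to overcome this handicap.

### 4.3 Convergence of the max/min Algorithm

For the minimum, recursion (7) can be solved, and it is enough to examine one run. Define

$$G_t^k=\max_{1\le s\le t}\Big(d_s^k-\sum_{i=s}^td_i^m\Big). \tag{10}$$

**Theorem 3** *Let $\Theta$ be finite, $h=0$ and $\sum_td_t^m=\infty$. Take any one run of the max/min algorithm. Then the following conditions are equivalent:*

**D1** *$\lim_t\mu_t^m=1$, and $\limsup_t\mu_t^k<1$ for every rival;*

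**D2** *$\liminf_tG_t^k>0$ for every rival.*

*When they hold, $\mu_t^m=1$ and $\mu_t^k=e^{-G_t^k}$ for every rival and all large $t$.*

Condition **D1** is the conclusion obtained in [14] under **B2**, and the divergence of $\sum_td_t^m$ is implied by **B2**. Condition **D2** has a simple meaning. At every late time, each rival must have made *one* error which exceeds, by a fixed margin, the *total* error of $m$ from that moment to the present.

### 4.4 Admissible Modes of Inference

Call an algorithm *reliable* under a hypothesis on the errors if the following is true. For every finite $\Theta$, every error array satisfying the hypothesis, and all initial grades at time zero, we have $\mu_t^m>\mu_t^k$ for all rivals and all large $t$.

**Theorem 4** *Let $T$ be a continuous t-norm without zero divisors, and let $h=0$.*

*(a) Max/T is reliable under **B2** if and only if $T(x,a)\ge xa$ for all $x,a$.*

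*(b) Sum/T is reliable under **B2** if and only if*

$$r(x,a)>r(y,b)\quad\text{whenever}\quad 0<x\le y,\quad x+y\le1,\quad 0<b<a<1. \tag{11}$$

*(c) Max/T is reliable under the hypothesis $\Gamma<1$ if and only if $T$ is subhomogeneous.*

*(d) With one-step errors, max/T is reliable under **A2** if and only if $T$ is the product. The same holds for sum/T.*

This settles the two hybrid algorithms suggested in [14]. Max/product is reliable under both **A2** and **B2**. Sum/min is reliable under neither, since (11) fails for $x=y=1/2<b<a$. On the other hand, every strictly increasing subhomogeneous t-norm satisfies (11).

## 5 General Considerations

### 5.1 Decision Module

**A. Choice of AND.** Induction in (7) shows that $\Gamma$ cannot decrease when $T$ or $h$ is increased. Every subhomogeneous t-norm lies between the product and the minimum. Hence, by Theorem 1, for a given threshold, max/product selects $m$ on the largest class of time series and max/min on the smallest.

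**B. Threshold and Source Switching.** With a positive threshold, the argument behind Theorem 1 bounds the time needed to recognize a newly active source.

**Theorem 5** *In the setting of Theorem 1 let $h>0$. Let $L\ge1$ be an integer and $0<\rho<1$, and put $J=\lceil\log h/\log\rho\rceil$. Suppose that $\nu_{t-L,t}\le\rho$ for $n+L\le t\le n'$. Then every run started before time $n$ satisfies*

$$\mu_t^m=1,\qquad \sup_{k\ne m}\mu_t^k\le\rho\qquad\text{for}\quad n+(J+1)L\le t\le n'.$$

For given $L$, $\rho$ and $h$, this delay is independent of the number of sources and of everything observed up to time $n$.

### 5.2 Prediction Modules

**A. Modularity.** For finite $\Theta$, the maximum over rivals commutes with the other operations in (8). Hence, in the setting of Theorem 1, *a finite bank selects $m$ if and only if every two-source bank $\{m,k\}$ selects $m$*. When a predictor is added, it need only be tested against the current winner.

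**B. Error Order.** Condition **B2** is motivated in [14] as a finite-window approximation of **A2**. The next theorem says how long the window must be for **A2** itself to suffice.

**Theorem 6** *Let $T$ be a subhomogeneous t-norm other than the product, and let $h=0$. In (1), use prescribed error orders $N_t$ with $0\le N_t<t$. Then max/T is reliable under **A2**, imposed on the one-step errors, if and only if $\liminf_tN_t/t>0$.*

Thus max/min classifies correctly under the hypothesis of the sum/product theorem when it uses running averages, $N_t=t-1$. No fixed $N$ gives this guarantee.

## 6 Examples

In all the examples $h=0$.

### 6.1 A rival which is almost always perfect

Let the one-step error of $m$ always equal one. Let that of a single rival equal $4j+2$ at $t=j^2$ and zero otherwise. Condition **B2** fails for every $N$, since the rival has arbitrarily long stretches without error. For $N=0$, however, $G_t^k\ge2j+1$ when $j^2\le t<(j+1)^2$. By Theorem 3, max/min converges and the rival grade even tends to zero.

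For any fixed $N\ge2$, we have $G_t^k<0$ at $t=(j+1)^2-1$ for large $j$. Indeed, every term of (10) with $d_s^k>0$ is then at most $(4j+2)/3-(2j+1-N)$. So lengthening the window can destroy convergence.

### 6.2 Hamacher inference

For (4) we find $\log(1/\psi(e^{-d}))=\log(1-p+pe^d)$. By Theorem 2, the grades satisfy (9) if the average of $\log(1-p+pe^{d_t^k})$ exceeds the average error of $m$, for every rival. At $p=1$ this is the usual comparison of average errors.

Formula (4) with $p=2$ gives the Einstein product, which violates (2). With constant memberships $(a^m,a^k)=(0.5,0.4)$, the max/T algorithm leaves the grades $(\mu^m,\mu^k)=(0.5,1)$ unchanged. The worse source leads forever.

### 6.3 Sum/min inference

Let $m$ have constant membership $0.9$, and let two rivals each have membership $0.45$. For the minimum, $\Gamma=1/2$. Yet sum/min leaves the grades $(0.2,0.4,0.4)$ unchanged. Hence the maximum cannot be replaced by the sum in Theorem 1.

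## 7 Conclusion

The convergence theory of PREMOFS has been sharpened in three ways.

1. For the maximum as **OR** and a subhomogeneous **AND**, the condition $\Gamma<1$ is necessary and sufficient for a source to win in every run with a uniform margin. This holds with any threshold and any source set.

2. For finite source sets without threshold, the sum/product theorem extends to all subhomogeneous t-norms, with the averages $H^k$ as rival errors. In the same setting the max/min theorem becomes an equivalence with an explicit formula for the grades, provided the total error of the winner is infinite.

3. Without threshold, the continuous t-norms without zero divisors which are reliable under **A2** or **B2** have been determined, for both the maximum and the sum.

Two questions remain open. For sum/T we do not have a condition which is necessary and sufficient on every time series. Also, on an infinite source set Theorem 1 describes a winner which is uniformly separated from its rivals. For a continuous parameter one would like an exact condition for the grades to concentrate in neighborhoods of the best value.

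## A Appendix

The following inequality controls the rivals even while $m$ is not leading. For a run defined at time $n$, put

$$g_{n,t}=\min_{n\le s\le t}\mu_s^m,\qquad g_n=\inf_{s\ge n}\mu_s^m .$$

**Lemma** *Let $T$ be subhomogeneous and $c_t\ge\sup_lu_t^l$. Then for every rival $k$ and all $t\ge n$,*

$$\mu_t^k\le\frac{\mu_t^m}{g_{n,t}}\,\nu_{n,t}^k. \tag{12}$$

**Proof:** Write $R_t=\mu_t^m/g_{n,t}\ge1$. At $t=n$ the claim reads $\mu_n^k\le1$. Assume it at time $t-1$. By (3) and (2),

$$u_t^k\le R_{t-1}T(\nu_{n,t-1}^k,a_t^k),\qquad u_t^m\ge\mu_{t-1}^ma_t^m .$$

Since $u_t^m/c_t\le\mu_t^m$,

$$\frac{u_t^k}{c_t}\le\mu_t^m\,\frac{u_t^k}{u_t^m}\le\frac{\mu_t^m}{g_{n,t-1}}\cdot\frac{T(\nu_{n,t-1}^k,a_t^k)}{a_t^m}\le R_t\,\frac{T(\nu_{n,t-1}^k,a_t^k)}{a_t^m}.$$

As $h\le R_th$, this gives $\mu_t^k\le R_t\phi_t^k(\nu_{n,t-1}^k)$. Also $\mu_t^k\le1\le R_t$. The smaller of these two bounds is (12). •

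**Proof of Theorem 1:** After the first step of a run we have $\sup_k\mu_t^k=1$. Suppose $t>n$, $\nu_{n,t}\le\lambda<1$ and $\mu_t^m<1$. Then the supremum of the rival grades is one, so (12) gives $\mu_t^m\ge g_{n,t}/\lambda>g_{n,t}$. In particular $g_{n,t}=g_{n,t-1}$. Including the case $\mu_t^m=1$, we have shown that

$$\nu_{n,t}\le\lambda<1\quad\Longrightarrow\quad\mu_t^m\ge1\wedge\frac{g_{n,t-1}}{\lambda}. \tag{13}$$

*C2 implies C1.* Fix a run and $\lambda\in(\Gamma,1)$, and let $n$ be any time at which the run is defined. Then (13) applies for all large $t$. Hence $g_{n,t}$ eventually stops decreasing, so $g_n>0$. Moreover $\ell=\liminf_t\mu_t^m$ satisfies $\ell\ge1\wedge(g_n/\lambda)$.

As $n\to\infty$, $g_n$ increases to $\ell$. Thus $\ell>0$ and $\ell\ge1\wedge(\ell/\lambda)$, which forces $\ell=1$. By (12),

$$\limsup_t\ \sup_{k\ne m}\mu_t^k\le\Gamma/g_n$$

for all such $n$. Letting $n\to\infty$ bounds the left side by $\Gamma\le\rho<1$. Since the supremum of all grades is one, $\mu_t^m=1$ for large $t$.

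*C1 implies C2.* Fix $n$ and $\lambda\in(\rho,1)$. We construct a run whose rival grades eventually dominate the comparison grades $\nu_{n,t}^k$. For $R\ge1$, call a run *$R$-dominant* if, for all large $t$,

$$\nu_{n,t}^k\le R\mu_t^k\qquad\text{for all }k\ne m. \tag{14}$$

By (3), the maps (6) satisfy

$$x\le Ry,\quad R\ge1\quad\Longrightarrow\quad\phi_t^k(x)\le R\,\phi_t^k(y). \tag{15}$$

If $\mu_t^m=1$ for all $t\ge s$, then $c_t=a_t^m$ for $t>s$, because $h<1$. So $\mu_t^k=\phi_t^k(\mu_{t-1}^k)$ for $t>s$. By (15), if such a run satisfies (14) at a time $s\geq n$, it satisfies (14) from then on.

First take the run started at time $n$ with all grades equal to one. Since $c_t\le1$,

$$\mu_t^k\ge h\vee u_t^k\ge a_t^m\,\phi_t^k(\mu_{t-1}^k).$$

Induction with (15) yields $\nu_{n,t}^k\le\mu_t^k/(a_{n+1}^m\cdots a_t^m)$. By **C1**, $\mu_t^m=1$ from some time on. Therefore this run is $R$-dominant for some finite $R$.

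Now let $\mu$ be any $R$-dominant run. By **C1**, we may choose $s\ge n$ such that for $t\ge s$ we have (14), $\mu_t^m=1$ and $\sup_{k\ne m}\mu_t^k\le\lambda$. Start a new run at time $s$ with

$$\tilde\mu_s^m=1,\qquad\tilde\mu_s^k=\mu_s^k/\lambda\quad(k\ne m).$$

We claim that $\tilde\mu_t^m=1$ and $\tilde\mu_t^k\le\mu_t^k/\lambda$ for all $t\ge s$. If this holds at time $t-1$, then (15) gives

$$\phi_t^k(\tilde\mu_{t-1}^k)\le\mu_t^k/\lambda\le1 .$$

Thus $\tilde u_t^k\le a_t^m=\tilde u_t^m$ for all rivals. The new normalizer is therefore $a_t^m$, and the claim holds at time $t$.

At time $s$ we have $\nu_{n,s}^k\le R\lambda\,\tilde\mu_s^k$. Hence the new run is $(1\vee R\lambda)$-dominant. After finitely many repetitions we reach a $1$-dominant run. Applying **C1** to it gives $\limsup_t\nu_{n,t}\le\rho$. Since $n$ was arbitrary, $\Gamma\le\rho$. •

**Proof of Theorem 2:** After the first step we have $\sum_k\mu_t^k\ge1$.

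(a) We may assume $(K-1)\Gamma<1$. Fix $\lambda$ with $(K-1)\Gamma<\lambda<1$. Summing (12) over the rivals gives, for each fixed $n$ at which the run is defined and all large $t$,

$$\frac1{\mu_t^m}\le1+\frac{\lambda}{g_{n,t}}. \tag{16}$$

If $g_{n,t}=\mu_t^m$ at such a time, then $\mu_t^m\ge1-\lambda$. Hence $g_n>0$, and $\ell=\liminf_t\mu_t^m>0$. Letting first $t$ and then $n$ tend to infinity in (16) gives $1/\ell\le1+\lambda/\ell$, that is, $\ell\ge1-\lambda$. Now let $\lambda\downarrow(K-1)\Gamma$. If $\Gamma=0$, then (12) and $g_n>0$ also give $\mu_t^k\to0$.

(b) The ratio $q_t=\mu_t^k/\mu_t^m$ obeys

$$\frac{q_t}{q_{t-1}}=\frac{r(\mu_{t-1}^k,a_t^k)}{r(\mu_{t-1}^m,a_t^m)}\le\frac{\psi(a_t^k)}{a_t^m}. \tag{17}$$

If $H^k>D$ for every rival, all these ratios tend to zero. Together with $\sum_k\mu_t^k\ge1$ and $\mu_t^m\le1$, this proves (9).

Suppose now that the errors are bounded and a run satisfies (9). By commutativity and (3), the functions $d\mapsto\log r(x,e^{-d})$ are Lipschitz with constant one. Their convergence as $x\downarrow0$ is therefore uniform on bounded intervals. Also $a\le r(x,a)\le a/x$. So the equality in (17) gives

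$$\log q_t-\log q_{t-1}=\log\psi(a_t^k)+d_t^m+o(1).$$

Averaging, and using $\mu_t^m\to1$, we obtain $t^{-1}\log\mu_t^k\to D-H^k$. This limit cannot be positive, since $\mu_t^k\le1$. •

**Proof of Theorem 3:** Let $G_{n,t}^k$ be the maximum in (10) restricted to $n<s\le t$. The numbers $x_t=-\log\nu_{n,t}^k$ satisfy

$$x_n=0,\qquad x_t=0\vee\big((x_{t-1}\vee d_t^k)-d_t^m\big).$$

Since $d_t^k\ge0$, induction gives $x_t=0\vee G_{n,t}^k$. The finitely many terms of (10) with $s\le n$ tend to $-\infty$, so $x_t=0\vee G_t^k$ for large $t$. Thus **D2** implies $\Gamma<1$, and Theorem 1 gives **D1**.

Conversely, assume **D1**. Since the largest grade is one, $\mu_t^m=1$ from some time $n$ on. Then $y_t=-\log\mu_t^k$ satisfies $y_t=(y_{t-1}\vee d_t^k)-d_t^m$ for $t>n$. Hence

$$y_t=\Big(y_n-\sum_{i=n+1}^td_i^m\Big)\vee G_{n,t}^k .$$

We have $y_t\ge0$, whereas the first term on the right and the terms of (10) with $s\le n$ are eventually negative. So $y_t=G_t^k$ for large $t$. This is the stated formula, and with **D1** it gives **D2**. •

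**Proof of Theorem 4:** Under **B2** write $\alpha=e^{-B}$ and $\beta=e^{-C}$, so that $a_t^k<\beta<\alpha<a_t^m<1$.

(a) If $T(x,a)\ge xa$ everywhere, then $u_t^m\ge\alpha\mu_{t-1}^m$ and $u_t^k\le\beta$. Hence $\mu_t^m\ge1\wedge(\alpha\mu_{t-1}^m/\beta)$. So $\mu_t^m$ reaches one and stays there, after which $\mu_t^k\le\beta/\alpha$.

Suppose instead that $T(x,a)<xa$ somewhere. Then $x,a<1$ and $b=r(x,a)<a$. The constant memberships $(a^m,a^k)=(a,b)$ satisfy **B2** and leave the grades $(x,1)$ fixed.

(b) Assume (11). From time one on, the grades sum to one. If $\mu_{t-1}^m\ge\mu_{t-1}^k$, then $\mu_{t-1}^k\le1/2$, and (11) with $x=y$ gives

$$u_t^m\ge T(\mu_{t-1}^k,\alpha)>T(\mu_{t-1}^k,\beta)\ge u_t^k .$$

Thus a rival which has been caught stays strictly behind. While $x=\mu_{t-1}^m<y=\mu_{t-1}^k$, the ratio $\mu^m/\mu^k$ is multiplied by at least $r(x,\alpha)/r(y,\beta)>1$. All these ratios are therefore bounded away from zero, and so $\mu_t^m\ge\eta$ for some $\eta>0$. On the compact set $\{\eta\le x\le y,\ x+y\le1\}$ the multiplier is at least a constant greater than one. Hence every rival is caught.

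Conversely, assume reliability. Call positive numbers $x,z_1,\dots,z_j$ a *trap* for $a\in(0,1)$ if they sum to one, $z_1\ge x$, and for each $i$ there is $b_i\in(0,a)$ with $r(z_i,b_i)\ge r(x,a)$. Since $r(z,b)\le b/z$, continuity allows us to lower each $b_i$ until equality holds. The constant memberships $(a,b_1,\dots,b_j)$ then satisfy **B2** and leave the grades $(x,z_1,\dots,z_j)$ fixed. So no trap exists. Note that, by continuity, a suitable $b_i$ exists whenever $r(z_i,a)>r(x,a)$.

We first prove that

$$r(x,a)\ge r(y,a)\qquad(0<x<y,\quad x+y\le1,\quad 0<a<1). \tag{18}$$

Suppose this fails. Decreasing $x$ slightly, we may assume $x+y<1$. The set $Z=\{z\in(0,1):r(z,a)>r(x,a)\}$ is open and contains $y$. Let $z_0=\inf Z$.

If $z_0=0$, take a small $z\in Z$ and an integer $j\geq0$ such that $y'=1-x-jz$ is within $z$ of $y$. For $z$ small enough, $y'\in Z$ and $y'>x$. Then $x$, $y'$ and $j$ copies of $z$ form a trap.

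If $z_0>0$, move $y$ within $Z$ so that $(1-y)/z_0$ is not an integer, and let $j$ be its integer part. For $z\in Z$ close to $z_0$, the number $x'=1-y-jz$ lies in $(0,z_0)$. Hence $x'<y$ and $r(x',a)\le r(x,a)$. Then $x'$, $y$ and $j$ copies of $z$ form a trap. Both cases are impossible, so (18) holds.

Finally, suppose that (11) fails at $x,y,a,b$. Divide $1-x-y$ into equal parts $z<x$, using no parts if $x+y=1$. By (18), $r(z,b)\ge r(y,b)\ge r(x,a)$. So $x$, $y$ and these parts form a trap, which is a contradiction.

(c) Sufficiency follows from Theorem 1. If $T$ is not subhomogeneous, take $x<y$ and $a$ with $r(x,a)<r(y,a)$. Put $b=(x/y)T(y,a)$, so that $T(x,a)<b<1$. Let the memberships $(a_t^m,a_t^k)$ of two sources repeat the pattern

$$(1,x),\qquad(1,a),\qquad(b,1). \tag{19}$$

In each complete period the comparison grades are at most $x$, $T(x,a)$ and $T(x,a)/b$ respectively. Hence $\Gamma<1$. However, the algorithm has the periodic run

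$$(x/y,\,1)\to(1,\,y)\to(1,\,T(y,a))\to(x/y,\,1),$$

in which the rival leads at every third step.

(d) The product is reliable by Theorem 2(b). For the converse, note that the necessity arguments in (a) and (b) used only constant errors, which satisfy **A2** as well. So reliability under **A2** implies (2) for max/T, and (18) for sum/T.

Consider max/T, and suppose $T(x,a)>xa$ somewhere. Use pattern (19) with $xa<b<T(x,a)$. Then **A2** holds. If $m$ led at all large times, each late period would send the rival grade $z$ to

$$\frac{T(T(z,x),a)}{b}=\frac{T(z,T(x,a))}{b}\ge z\,\frac{T(x,a)}{b}.$$

The rival grade would be unbounded, which is impossible. So $T$ is the product.

Consider sum/T. By (18), the limit $\psi(a)=\lim_{x\downarrow0}r(x,a)\le1$ exists for $0<a<1$, and $\psi(a)\ge\lim_{x\downarrow0}r(1-x,a)=a$. Associativity gives

$$r(x,T(a,b))=r(x,a)\,r(T(x,a),b),$$

and therefore $\psi(T(a,b))=\psi(a)\psi(b)$. If $\psi$ is the identity, $T$ is the product.

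Otherwise choose $b<a<\psi(b)$ and give two sources the memberships $(a^m,a^k)=(a,b)$. As $z\downarrow0$, the quotient $r(z,b)/r(1-z,a)$ tends to $\psi(b)/a>1$. So there is $\eta\in(0,1/2)$ such that $\mu^k/\mu^m$ is multiplied by at least a fixed factor greater than one whenever $\mu^k<\eta$. Consequently, from any state, $\mu^k\ge\eta$ at arbitrarily late times.

For $i=1,2,\dots$, wait for such a time beyond $2^i$, insert one step with memberships $(\eta/2,1)$, and return to $(a,b)$. At each inserted step $u^m\le\eta/2<u^k$, so the rival leads. The inserted steps have density zero and bounded errors, so **A2** holds. This contradicts reliability. •

**Proof of Theorem 5:** We have $\mu_t^m\ge h$ for $t\ge n$. Apply (13) with starting index $t-L$ and $\lambda=\rho$. Induction on $j$ gives

$$\mu_t^m\ge1\wedge h\rho^{-j}\qquad(n+jL\le t\le n').$$

Hence $\mu_t^m=1$ for $n+JL\le t\le n'$. For $n+(J+1)L\le t\le n'$ we therefore have $g_{t-L,t}=1$, and (12) gives $\mu_t^k\le\rho$. •

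**Proof of Theorem 6:** Under **A2**, the one-step errors of source $k$ in the window ending at $t$ sum to $(N_t+1)D^k+o(t)$. If $\liminf_tN_t/t>0$, it follows that $d_t^k\to D^k$. Since $\nu_{n,t}^k\le a_t^k/a_t^m$ for $t>n$, we get $\Gamma\le\max_{k\ne m}e^{D^m-D^k}<1$. Theorem 1 gives reliability.

Otherwise choose times $t_i$ with $t_{i+1}\ge2t_i$ and $N_{t_i}+1\le2^{-i}t_i$. The first $i$ windows $[t_j-N_{t_j},t_j]$ contain at most $i2^{-i}t_i$ steps, and the $i$-th begins after $t_i/2$. Their union therefore has density zero.

Since $T$ is not the product, (2) provides $\eta,b\in(0,1)$ with $r(\eta,b)>b$. Choose $a$ and $\epsilon$ with

$$b<a<r(\eta,b),\qquad 0<\epsilon<a\wedge T(\eta,b).$$

Give a single rival the constant one-step error $-\log b$. Give $m$ the one-step error $-\log\epsilon$ inside the chosen windows and $-\log a$ elsewhere. Then **A2** holds, and

$$a_t^k=b,\qquad a_t^m\le a,\qquad a_{t_i}^m=\epsilon .$$

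Suppose $m$ leads at all large times. Then eventually $\mu_t^k=T(\mu_{t-1}^k,b)/a_t^m$. While the rival grade is below $\eta$, it is multiplied by at least $r(\eta,b)/a>1$. Once it is at least $\eta$, it remains so. For large $i$ this gives $\mu_{t_i}^k\ge T(\eta,b)/\epsilon>1$, a contradiction. •
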